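# Reception Capacity: Locality, Coordination and a Nearly Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *reception capacity* of a radio network is the largest number of nodes that can hear a message in one time slot. Dinitz and Ephraim, who introduced it, approximate it within $O(\log n)$ by running Decay with one transmission probability chosen for the whole network. We ask how much of this global coordination can be replaced by local communication. We consider algorithms that communicate for $t$ rounds in the LOCAL model, using private randomness, and then output a schedule of $K$ slots, which is judged by its average slot. For $t\ge1$ and $K\le\log n$, we show that the best approximation ratio on $n$-node graphs lies between
$$n^{\frac{2}{(K+1)(t+4)}}\qquad\text{and}\qquad n^{\frac{2}{(K+1)t}},$$
up to factors of $O(\log^2 n)$. The two resources therefore multiply, and the least value of $t+K$ that permits a polylogarithmic ratio is $\Theta(\sqrt{\log n/\log\log n})$. The lower bound uses Sperner's lemma. Up to a further factor $K$, it holds even if an oracle picks the best slot afterwards. We also show that Decay's logarithmic ratio cannot be improved in $o(\log n/\log\log n)$ rounds, even with unlimited shared randomness.

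## 1 Introduction

How many nodes of a wireless network can be made to hear something at the same moment? Dinitz and Ephraim [DE17] call this number the reception capacity and study two ways of approaching it. A central planner can get within a factor $O(\log n)$, and they give conditional hardness results up to that factor. Selfish transmitters at equilibrium can lose a factor $\Theta(\sqrt n)$.

The planner needs very little. Its algorithm is one step of the Decay protocol [BGI92]: choose an index $i\le\log n$, and let every node transmit with probability $2^{-i}$. The only global object is $i$, which takes about $\log\log n$ bits and can be chosen at random. It is tempting to think that cooperating nodes could do without it by looking at their surroundings.

To see the difficulty, suppose that the same transmitters are surrounded by listeners of low degree and by listeners of high degree. The first group needs many transmitters to be active, and the second needs few. The network should serve the larger group. As the populations shift, it must at some point switch from one group to the other. Nodes with a limited view cannot all switch together, and at the crossover neither group is served.

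With two slots the network can serve each group in turn, but then a third group causes trouble. We turn this into a lower bound for every number of slots and rounds. We also give an algorithm that matches the bound to within four rounds and polylogarithmic factors.

### 1.1 Modeling

A network is an undirected graph $G=(V,E)$ with $n$ nodes. When the nodes of $S\subseteq V$ transmit, the nodes that *hear* are
$$D(S)=\{v\in V\setminus S:\ |N(v)\cap S|=1\}.$$
The reception capacity is $\mathsf{OPT}=\max_S|D(S)|$. Finding a maximizer is the MaxPDS problem of [DE17].

We measure locality in the LOCAL model [Lin92]. The *initial state* of a node consists of $n$, a unique identifier in $[n^2]$, the identifiers of its neighbors, and a private random string. After $t$ rounds, its output may be any function of the initial states of the nodes within distance $t$. These rounds are free of collisions, which only strengthens our lower bounds.

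**Definition 1.** A *$(t,K)$-algorithm* is a $t$-round algorithm in which each node outputs $K$ bits. Let $S_k$ be the set of nodes whose $k$th bit is 1, that is, the transmitters in slot $k$. The algorithm has *ratio* $\rho$ if, on every $n$-node network,
$$\frac1K\sum_{k=1}^K\mathbb E|D(S_k)|\ \ge\ \frac{\mathsf{OPT}}{\rho}.$$
We write $\rho(n,t,K)$ for the best possible ratio.

One can read $k$ as the value of a global clock. One can also read it as a shared random value with $K$ outcomes, in which case only one slot is used. Decay is a $(0,O(\log n))$-algorithm with ratio $O(\log n)$.

## 2 Our Results

### 2.1 MaxPDS and Local Approximability

We first give an unconditional, distributed counterpart of the hardness results of [DE17].

**Theorem 1.** *There is a constant $c>0$ such that, for large $n$, every algorithm for MaxPDS that runs in at most $c\log n/\log\log n$ rounds has ratio $\Omega(\log n)$. This holds even with unlimited shared randomness.*

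The proof, in Section 3, is a short combination of known ideas. Because of Decay, no argument that tolerates unlimited shared randomness can give more than $O(\log n)$.

### 2.2 Reception Capacity with Limited Coordination

Our main results concern bounded $K$. The first shows that each round of communication makes every slot more useful.

**Theorem 2.** *Let $t,K\ge1$ and $\alpha=n^{1/((K+1)\lceil t/2\rceil)}$. There is a $(t,K)$-algorithm under which every non-isolated node has a slot in which it hears with probability $\Omega(1/(\alpha\log n))$. Its ratio is $O(K\alpha\log n)$.*

The second shows that this is essentially the limit.

**Theorem 3.** *Let $t\ge0$ and $K\ge1$, and suppose that $\alpha=n^{1/((K+1)(\lfloor t/2\rfloor+2))}$ is at least $60$. For every $(t,K)$-algorithm there is a connected bipartite $n$-node network on which $\mathsf{OPT}\ge n/(6K)$, while*
$$\mathbb E|D(S_k)|=O\!\left(\frac{\log\alpha}{\alpha}\right)\cdot n\qquad\text{for every slot }k.$$
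*In particular, $\rho(n,t,K)=\Omega(\alpha/(K\log\alpha))$.*

All hidden constants are absolute. Summing over the slots costs only a factor $K$. So Theorem 3 also limits $\mathbb E\max_k|D(S_k)|$, and hence algorithms that receive $\log K$ bits of common advice from an oracle that sees the graph and all the coins.

For $t\ge1$ and $K\le\log n$, the two theorems give
$$\Omega\!\left(n^{\frac{2}{(K+1)(t+4)}}\big/\log^2n\right)\ \le\ \rho(n,t,K)\ \le\ O\!\left(n^{\frac{2}{(K+1)t}}\log^2n\right).\tag{1}$$
(When $\alpha<60$ in Theorem 3, the left inequality is trivial.)

**Corollary 4.**

1. *For fixed $K$ and $\theta\in(0,1)$, the number of rounds needed for ratio $O(n^\theta)$ lies between $\frac{2}{(K+1)\theta}-4$ and $\frac{2}{(K+1)\theta}+1$.*
2. *A polylogarithmic ratio requires $(t+1)K=\Omega(\log n/\log\log n)$. It is attained whenever $K\le\log n$ and $tK\ge\log n/\log\log n$.*
3. *The least value of $t+K$ that permits a polylogarithmic ratio is $\Theta(\sqrt{\log n/\log\log n})$.*

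*Proof.* For part 1, the lower bound follows from Theorem 3. For the upper bound, apply Theorem 2 with $t=2\lfloor 1/((K+1)\theta)\rfloor+1$.

The necessity in part 2 is trivial if $K>\log n$. Otherwise Theorem 3 forces $\log\alpha=O(\log\log n)$. Sufficiency follows from (1). Part 3 follows from part 2. ∎

Thus a constant-round algorithm with a polylogarithmic ratio needs $(1-o(1))\log\log n$ shared bits. Among constant-round algorithms, Decay has an optimal ratio up to a constant factor, and it uses an asymptotically optimal number of shared bits.

Theorem 3 also applies to the repeated play considered in [DE17], whatever learning rule the players follow.

**Corollary 5.** *Suppose that the nodes play $T$ times. Each action may depend on the node's initial state, the time, and the earlier actions within distance two. If $n^{1/(T+1)^2}\ge60$, then on some connected $n$-node network each of the $T$ plays has expected value $O(T\log n/n^{1/(T+1)^2})\cdot\mathsf{OPT}$.*

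*Proof.* By induction, an action at time $\tau$ depends only on initial states within distance $2(\tau-1)$. So the $T$ plays form a $(2T-2,T)$-algorithm. ∎

### 2.3 Related Work

**Radio networks.** MaxPDS is close to Unique Coverage, whose centralized hardness was studied by Demaine et al. [DFHS08] and by Guruswami and Lee [GL16]. Networks with random receivers of geometrically growing degrees go back to Alon et al. [ABLP91]. Ghaffari, Haeupler and Khabbazian [GHK13] used them to show that one slot may reach only an $O(1/\log n)$ fraction of the receivers, and Attali et al. [APPS18] gave an explicit example based on a binary tree. Lemma 9 is a variant of the random construction, and Section 3 uses the tree.

These examples bound the optimum itself. We know of no earlier lower bound for approximating it in the LOCAL model.

**Local approximation.** Kuhn, Moscibroda and Wattenhofer [KMW04] proved round–ratio lower bounds for covering problems. Bodlaender et al. [BHKK16] showed that the $t$-round ratio for independent set is $n^{\Theta(1/t)}$. Section 3 uses the standard comparison of a high-girth graph with a locally identical bipartite graph, in the tradition of [Lin92, BHKK16].

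Our algorithm borrows distance-decaying weights from low-diameter decompositions [LS93, MPX13], coordinated sampling from [Bro97], and random scales from Decay. The new step is Lemma 7, which is responsible for the $K+1$ in the exponent.

**Shared randomness and topology.** Balliu et al. [B+24] constructed a locally checkable problem that separates shared from private randomness. Sperner's lemma is a classical tool for asynchronous agreement [HS99]. Closest to our use of it is the work of Dixon et al. [DPVV23], who derive from it lower bounds on list size and shared random bits in replicable learning. In their setting stability comes from having few samples. In ours it comes from locality.

### 2.4 Notation

We write $N(v)$ for the open neighborhood of $v$ and $\mathrm{dist}$ for graph distance. Logarithms are binary unless written $\ln$. Our hard networks are bipartite, and we call their two sides *senders* and *receivers*. Nodes on either side are allowed to transmit and to hear.

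## 3 Hardness of Local Approximation

In this section we prove Theorem 1. Let $g=\lfloor\frac12\log n\rfloor$ and $q=2^g$. For $c\in[q]$ and $i\in[g]$, let $I_i(c)$ be the dyadic interval of length $2^i$ that contains $c$.

Given a graph $H$ with $|H|$ vertices, define a network $F(H)$ as follows. It has a sender $(u,c)$ for each $u\in V(H)$ and $c\in[q]$. It has a receiver $(u,c,i)$ for each such pair and each $i\in[g]$. This receiver is adjacent to $(u,c)$ and to all senders in $N_H(u)\times I_i(c)$.

**Lemma 6.** *If $H$ is bipartite, then $\mathsf{OPT}(F(H))\ge|H|qg/2$. If every independent set of $H$ has size at most $|H|/g$, then $\mathsf{OPT}(F(H))\le4|H|q$.*

*Proof.* If $H$ is bipartite, let all senders over its larger side transmit. Then all receivers over that side hear.

For the second claim, fix the transmitting set. At most $|H|q$ senders hear. The receivers that hear are of two kinds.

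Suppose first that $(u,c,i)$ hears $(u,c)$. Then no $(u',c)$ with $u'\in N_H(u)$ transmits. For fixed $c$, such vertices $u$ therefore form an independent set. This accounts for at most $(|H|/g)\cdot qg=|H|q$ receivers.

Otherwise $N_H(u)\times I_i(c)$ contains exactly one transmitter. Fix $u$, and call a dyadic interval $I$ *good* if $N_H(u)\times I$ contains exactly one transmitter. The maximal good intervals are disjoint. Inside each of them the good intervals form a chain, whose lengths sum to at most twice the largest length. So at most $2q$ pairs $(c,i)$ have $I_i(c)$ good, which accounts for at most $2|H|q$ receivers. ∎

*Proof of Theorem 1.* We use Erdős's construction [Erd59]. Let $\Delta=100g^2$ and $m=\Delta^{2t+6}$, and sample $G(m,\Delta/m)$. The expected number of cycles of length at most $2t+5$ is at most $m/\Delta$. An independent set of size $a=\lceil m/(2g)\rceil$ exists with probability at most $(2eg\,e^{-\Delta/(8g)})^a<1/2$. Deleting a vertex from each short cycle of a suitable outcome gives a graph $H$ with $m/2\le|H|\le m$, girth greater than $2t+5$, and no independent set larger than $|H|/g$.

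Let $H_0$ consist of two copies of $H$, and let $H_1$ be the bipartite double cover of $H$. The networks $F(H_0)$ and $F(H_1)$ each have $2|H|q(g+1)$ nodes. This is at most $n$ when the constant in the theorem is small enough. Pad both to $n$ nodes with isolated nodes, and assign the identifiers $1,\dots,n$ uniformly at random.

Whether a node over $u$ hears depends only on the shared randomness and on the part of the network over the radius-$(t+2)$ ball around $u$. By the girth condition, corresponding balls in $H_0$ and $H_1$ are isomorphic. So the algorithm has the same expected value on both networks.

By Lemma 6, this value is at most $8|H|q$, while $\mathsf{OPT}(F(H_1))\ge|H|qg$. Some assignment of identifiers therefore gives ratio at least $g/8$. ∎

## 4 Rounds versus Slots

### 4.1 Lower Bound on Successful Receptions

In this section we prove Theorem 2. By discarding a round if necessary, assume that $t=2\ell-1$. Let $\Lambda=n^{1/\ell}=\alpha^{K+1}$, and define nonincreasing weights by
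$$w_{-1}=1,\qquad w_i=\Lambda^{-\lfloor i/2\rfloor}\ \ (0\le i\le t),\qquad w_i=0\ \ (i>t).$$
In $t$ rounds, each node $u$ can compute the probability distribution
$$\pi_u(y)=\frac{w_{\mathrm{dist}(u,y)}}{a(u)},\qquad\text{where }a(u)=\sum_yw_{\mathrm{dist}(u,y)}.$$
For a set $A$ of nodes, let $\mathrm{load}(A)=\sum_y\max_{u\in A}\pi_u(y)$, with $\mathrm{load}(\emptyset)=0$.

The following lemma splits each neighborhood into a part of bounded load and a part whose distributions overlap.

**Lemma 7.** *For every non-isolated node $v$, there is a partition $N(v)=A\cup B$ such that $\mathrm{load}(A)\le2\alpha^K$ and, if $B\ne\emptyset$, $\sum_y\min_{u\in B}\pi_u(y)\ge1/\alpha$.*

*Proof.* For every $u\in N(v)$ and every $y$,
$$w_{\mathrm{dist}(v,y)+1}\le w_{\mathrm{dist}(u,y)}\le w_{\mathrm{dist}(v,y)-1}.$$
Let $b=\sum_yw_{\mathrm{dist}(v,y)+1}$. The term $y=v$ shows that $b\ge1$. We have $w_{i-1}\le\Lambda w_{i+1}$ for $0\le i\le t-1$, and $w_{i-1}\le w_{t-1}=\Lambda/n$ for $i\ge t$. Hence
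$$\sum_yw_{\mathrm{dist}(v,y)-1}\le\Lambda b+\Lambda\le2\Lambda b.$$
Let $A=\{u\in N(v):a(u)>\alpha b\}$ and $B=N(v)\setminus A$. Then $\mathrm{load}(A)\le2\Lambda b/(\alpha b)=2\alpha^K$. If $B\ne\emptyset$, then $\sum_y\min_{u\in B}\pi_u(y)\ge b/(\alpha b)=1/\alpha$. ∎

A *random scale* equals $0$ with probability $1/2$, and is otherwise uniform in $\{0,\dots,\lceil\log n\rceil\}$. Let $\eta=1/(4e(\lceil\log n\rceil+1))$.

**Lemma 8.** *Let $1\le|C|\le n$ and let $I$ be a random scale. Given $I$, keep each element of $C$ independently with probability $2^{-I}$. Then exactly one element is kept with probability at least $\eta$.*

*Proof.* If $I=\lceil\log|C|\rceil$, the probability is at least $\frac12(1-1/|C|)^{|C|-1}\ge1/(2e)$. ∎

**The algorithm.** Let $\gamma=1/10$. For slot $k$, each node $y$ draws independent uniform values $X_y,Y_y\in[0,1]$ and independent random scales $I_y,J_y$. All coins below are independent and are flipped by $u$.

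1. Node $y$ *calls* $u$ if $X_y<\gamma\alpha^{-k}\pi_u(y)$. Node $u$ answers this call with probability $2^{-I_y}$. It is a *candidate* if it answers some call.
2. Node $y$ *tests* $u$ if $Y_y<\gamma\pi_u(y)$. Node $u$ passes this test with probability $2^{-J_y}$. A candidate that passes all its tests is a *finalist*.
3. Each finalist transmits with probability $1/2$.

Only nodes within distance $t$ can call or test $u$, so this is a $(t,K)$-algorithm.

*Proof of Theorem 2.* Fix a non-isolated node $v$. If exactly one neighbor of $v$ is a finalist, then $v$ hears with probability at least $1/4$. So it suffices to find a slot in which $v$ has exactly one finalist neighbor with probability $\Omega(\eta/\alpha)$. Let $s=\mathrm{load}(N(v))$, and note that $s\ge1$.

*Case 1: $s\le4\alpha^K$.* Take the least $k\in[K]$ with $s\le4\alpha^k$. The events "$y$ calls a neighbor of $v$" are independent over $y$. Their probabilities sum to $\lambda=\gamma\alpha^{-k}s\in[\gamma/\alpha,4\gamma]$. So exactly one of them occurs with probability at least $\lambda(1-\lambda)=\Omega(1/\alpha)$.

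Given this, Lemma 8 shows that exactly one neighbor is a candidate with probability at least $\eta$. That neighbor is not tested at all with probability at least $1-\gamma$.

*Case 2: $s>4\alpha^K$.* We use slot $K$ and the partition of Lemma 7. Let $P_y$ be the probability that $y$ calls a node of $N(v)$, and let $P'_y$ be the probability that it calls a node of $A$. Then $\sum_yP_y>4\gamma$ and $\sum_yP'_y\le2\gamma$.

With probability at least $1-2\gamma$, no node of $A$ is called. Conditioned on this, the pairs $(X_y,I_y)$ remain independent. Each $y$ then has $I_y=0$ and calls a neighbor of $v$ with probability at least $(P_y-P'_y)/2$. These bounds sum to more than $\gamma$. Thus, with probability at least $(1-2\gamma)(1-e^{-\gamma})$, the candidates in $N(v)$ form a nonempty set $C\subseteq B$.

Condition on such a set $C$ and fix $u_0\in C$. Let $E_y$ be the event that $y$ tests every node of $C$ and no other node tests $u_0$. These events are disjoint, and by Lemma 7,
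$$\sum_y\Pr[E_y]\ \ge\ (1-\gamma)\gamma\sum_y\min_{u\in C}\pi_u(y)\ \ge\ \frac{(1-\gamma)\gamma}{\alpha}.$$
Given $E_y$, reveal the outcomes of all tests by nodes other than $y$. The members of $C$ that pass them form a set containing $u_0$. By Lemma 8, exactly one member of this set passes the test of $y$ with probability at least $\eta$.

This proves the guarantee for each node. The ratio follows because $\mathsf{OPT}$ is at most the number of non-isolated nodes. ∎

### 4.2 Upper Bound on Successful Receptions

We now prove Theorem 3. We build a family of networks with $K+1$ classes of receivers, such that a transmitting set can serve at most one class well. The networks differ only in the sizes of the classes. Sperner's lemma then finds sizes for which no slot serves any large class.

Set
$$d=\lfloor\alpha/2\rfloor\ge30,\qquad L=\lceil5\ln d\rceil,\qquad\varepsilon=L/d,\qquad h=\lfloor t/2\rfloor,$$
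$$\Gamma=2Kd^{K+1},\qquad\nu=Kd^{2K+1}\Gamma^h.$$
Then $18\le L\le d$ and $\varepsilon=O(\log\alpha/\alpha)$. Since $2K\le2^{K+1}$,
$$Kd\nu=K^2d^{2K+2}\Gamma^h\le(2d)^{(K+1)(h+2)}\le n.\tag{2}$$

**The blocks.** Let $U$ be a set of $\nu$ senders, and let $\mathcal B_0$ consist of its singletons. For $1\le j\le K$, the family $\mathcal B_j$ will consist of the blocks, counted with multiplicity, of $Kd$ partitions of $U$ into blocks of size $d^j$.

Write $m_j=|\mathcal B_j|$. Then $m_0=\nu$ and $m_j=K\nu d^{1-j}$ for $j\ge1$, so $\sum_jm_j\le3K\nu$. Every sender lies in a $d^j/\nu$ fraction of the blocks of $\mathcal B_j$. For $S\subseteq U$, let $f_j(S)$ be the fraction of blocks of $\mathcal B_j$ that contain exactly one element of $S$.

**Lemma 9.** *The partitions can be chosen so that:*

1. *for every $S\subseteq U$, at most one $j\in\{0,\dots,K\}$ has $f_j(S)>\varepsilon$;*
2. *the hypergraph $(U,\mathcal B_1)$ is connected.*

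*Proof.* Obtain each partition by cutting an independent uniformly random ordering of $U$ into consecutive blocks.

Fix $j\ge1$. Let $z=L\nu/d^j$ and $b=\varepsilon m_j=Kz$, both of which are integers. Suppose that some $S$ has $|S|\ge z$ and $f_j(S)>\varepsilon$. Then there are a set $S'$ of size $z$ and $b$ blocks whose intersections with $S'$ have total size at most $b$.

For a fixed $S'$ and fixed positions of the $b$ blocks, this total $Z$ is a sum of independent hypergeometric variables, one per partition, and has mean $bL$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [Hoe63, Theorem 4]. Hence
$$\Pr[Z\le b]\le e^b\,\mathbb E e^{-Z}\le e^{b-(1-1/e)bL}\le(e/d^3)^b.$$
There are at most $(ed^j/L)^z\le d^b$ choices of $S'$, and at most $(e/\varepsilon)^b\le(ed)^b$ choices of positions. So such an $S$ exists with probability at most $(e^2/d)^b\le4^{-K}$. By a union bound over $j$, with probability at least $3/4$,
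$$f_j(S)>\varepsilon\ \Longrightarrow\ |S|<L\nu/d^j\qquad\text{for all }S\text{ and all }j\ge1.$$
On the other hand, $f_i(S)\le d^i|S|/\nu$ for all $i\ge0$. So $f_i(S)>\varepsilon$ implies $|S|>L\nu/d^{i+1}$. These two conclusions are incompatible when $i<j$, which gives property 1.

For property 2, consider a set of size $ad$ with $0<ad<\nu$. It is a union of blocks of one random partition with probability $\binom{\nu/d}{a}/\binom{\nu}{ad}\le\binom{\nu}{ad}^{-1/2}$. So the hypergraph is disconnected with probability at most
$$\sum_a\binom{\nu}{ad}^{1-Kd/2}\le\nu^{2-Kd/2}<1/4.\qquad∎$$

Fix such partitions. Say that two senders are *one step* apart if they share a block. At most $\Gamma$ senders are within one step of a given sender, counting that sender itself. So at most $d^K\Gamma^h$ senders are within $h$ steps of a given block. It follows that

> $(\ast)$ the senders within $h$ steps of any one block meet at most a fraction $\delta:=d^{2K}\Gamma^h/\nu=1/(Kd)$ of the blocks of each $\mathcal B_j$.

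**The networks.** Let $M=n-\nu-\sum_jm_j$, which is positive by (2). Define
$$\Sigma=\Big\{x\in\mathbb Z_{\ge0}^{K+1}:\ x_0+\dots+x_K=M\Big\}.$$
For $x\in\Sigma$, the network $G_x$ consists of $U$ together with receivers $(j,i)$ for $0\le j\le K$ and $1\le i\le m_j+x_j$. Receiver $(j,i)$ belongs to *class* $j$, and its neighborhood is block number $i\bmod m_j$ of $\mathcal B_j$.

Each $G_x$ is connected, is bipartite, and has $n$ nodes. The distance between two senders is twice the number of steps between them. There are at most $(K+2)n\le n^2$ node names, so we can fix identifiers that do not depend on $x$.

Fix a $(t,K)$-algorithm, and let
$$\mu_{j,k}(x)=\mathbb E\,f_j(S_k\cap U)\qquad\text{when it is run on }G_x.$$
Locality gives two properties of these numbers. First, they vary slowly with $x$.

**Lemma 10.** *If $x,x'\in\Sigma$ and $\|x-x'\|_\infty\le1$, then $|\mu_{j,k}(x)-\mu_{j,k}(x')|\le\varepsilon$ for all $j$ and $k$.*

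*Proof.* Give nodes with the same name the same random string in both networks. At most $K+1$ receivers appear in only one of the two networks. Among the common nodes, only the senders in the blocks of these receivers have different initial states. So a sender more than $h$ steps from all these blocks has the same view, and hence the same output, in both networks. By $(\ast)$, the two values of $f_j(S_k\cap U)$ differ by at most $(K+1)\delta\le2/d\le\varepsilon$. ∎

Second, private randomness cannot be used to choose between classes.

**Lemma 11.** *For every $x$ and $k$, at most one $j$ has $\mu_{j,k}(x)\ge2\varepsilon$.*

*Proof.* Fix $j$. Write $W=f_j(S_k\cap U)=\frac1{m_j}\sum_{B\in\mathcal B_j}W_B$, where $W_B$ indicates that $|B\cap S_k|=1$, and let $\mu=\mathbb EW$.

The senders within distance $t$ of any one node all lie within $h$ steps of a single block. By $(\ast)$, each node's random string therefore affects at most $\delta m_j$ of the $W_B$. So these variables form a read-$\delta m_j$ family in the sense of [GLSS15], and we bound the variance of their sum directly.

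Take the Efron–Stein decomposition [ES81] $W_B=\sum_{R\subseteq V}W_{B,R}$ with respect to the independent random strings. Components with different $R$ are orthogonal. Moreover, $W_{B,R}=0$ if $R$ contains a node whose string does not affect $W_B$. So for each nonempty $R$, at most $\delta m_j$ of the $W_{B,R}$ are nonzero. By Cauchy–Schwarz,
$$\mathrm{Var}\Big(\sum_BW_B\Big)=\sum_{R\ne\emptyset}\Big\|\sum_BW_{B,R}\Big\|_2^2\le\delta m_j\sum_B\mathrm{Var}(W_B)\le\delta m_j^2\mu.$$
Thus $\mathrm{Var}(W)\le\delta\mu$. If $\mu\ge2\varepsilon$, Chebyshev's inequality gives
$$\Pr[W\le\varepsilon]\le\frac{4\delta}{\mu}\le\frac{2\delta}{\varepsilon}\le\frac2L<\frac12.$$
If two classes had mean at least $2\varepsilon$, both fractions would exceed $\varepsilon$ in some outcome. This contradicts Lemma 9. ∎

We use Sperner's lemma in the following form. If every $x\in\Sigma$ is given a color $j$ with $x_j>0$, then there are $K+1$ points with distinct colors and pairwise $\ell_\infty$-distance at most 1. This is the usual statement applied to the Freudenthal triangulation of the simplex. In that triangulation, the prefix sums of two vertices of a cell differ, up to sign, by a 0/1 vector.

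**Lemma 12.** *There is an $x\in\Sigma$ such that every class $j$ with $x_j\ge\varepsilon M$ has $\mu_{j,k}(x)<3\varepsilon$ in every slot $k$.*

*Proof.* Suppose not. For each $x$, choose a class $j(x)$ and a slot $k(x)$ with $x_{j(x)}\ge\varepsilon M>0$ and $\mu_{j(x),k(x)}(x)\ge3\varepsilon$. Color $x$ by $j(x)$.

Sperner's lemma gives $K+1$ nearby points with distinct colors. There are only $K$ slots, so two of these points, $x$ and $x'$, have the same slot $k$. Then $\mu_{j(x),k}(x)\ge3\varepsilon$, and Lemma 10 gives $\mu_{j(x'),k}(x)\ge2\varepsilon$. Since $j(x)\ne j(x')$, this contradicts Lemma 11. ∎

*Proof of Theorem 3.* Take $x$ from Lemma 12 and fix a slot $k$. A receiver can hear only if its block contains exactly one transmitter. Each block of $\mathcal B_j$ is assigned at most $x_j/m_j+2$ receivers. Counting every sender as a success, we get
$$\mathbb E|D(S_k)|\le\nu+2\sum_jm_j+\sum_jx_j\,\mu_{j,k}(x).$$
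The first two terms total at most $7K\nu\le7n/d\le\varepsilon n$, by (2).

In the last sum, the classes with $\mu_{j,k}(x)<3\varepsilon$ contribute at most $3\varepsilon M$. By Lemma 11 there is at most one other class, and by Lemma 12 it has $x_j<\varepsilon M$. Therefore
$$\mathbb E|D(S_k)|\le5\varepsilon n=O(\log\alpha/\alpha)\cdot n.$$

Finally, some class $j$ has at least $(n-\nu)/(K+1)$ receivers. Let each sender transmit independently with probability $d^{-j}$, and keep all receivers silent. Each receiver of class $j$ then hears with probability at least $1/e$. Since $\nu\le n/30$,
$$\mathsf{OPT}\ge\frac{n-\nu}{e(K+1)}\ge\frac{n}{6K}.\qquad∎$$

## 5 Open Questions

The exponents in (1) differ by four rounds, and we do not know the exact exponent for small $t$. Our algorithm also relies on large, collision-free messages. Can a protocol that learns only over the radio channel reach a polylogarithmic ratio within $O(\sqrt{\log n/\log\log n})$ slots? Finally, our hard networks are far from geometric. How much coordination is needed in the SINR model, where distant transmitters still interfere?
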